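# On the cost of small coefficients in cutting planes for the maximum stable set problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Many of the cutting planes used for the maximum stable set problem have a 0/1 left-hand side. Among them are the rounded fractional rank inequalities of Coniglio and Gualandi, which are the Chvátal-Gomory cuts of the clique relaxation with binary coefficients. When iterated, such cuts always determine the stability number. We ask how many of them are needed, in comparison with unrestricted Chvátal-Gomory cuts.

For an absolute constant $\delta>0$, we construct arbitrarily large $n$-vertex graphs on which a single Chvátal-Gomory cut of the clique relaxation proves optimality. On the same graphs, every branch-and-cut proof that branches on variables and uses Chvátal-Gomory cuts with coefficients of absolute value at most $n^\delta$ has size at least $2^{n^\delta}$. This holds for cuts of any rank, and even if the theta body and all rank inequalities with right-hand side at most $n^\delta$ are given for free. It follows that the Cutting Planes proof system with coefficients bounded by $n^\delta$ does not polynomially simulate the unrestricted system. The same method yields Tseitin formulas with $n$ variables, on graphs of maximum degree three, whose Cutting Planes refutations need length $2^{n^\delta}$ when coefficients are bounded by $n^\delta$.

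**Keywords:** Maximum stable set problem, Rank inequalities, Chvátal-Gomory cuts, Branch-and-cut, Proof complexity, Tseitin formulas

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and stability number $\alpha(G)$. We write $x(U)=\sum_{v\in U}x_v$. Let $STAB(G)$ be the convex hull of the incidence vectors of the stable sets, and let $QSTAB(G)$ be its relaxation by nonnegativity and clique inequalities. The tightest valid inequalities with a binary left-hand side are the *Rank Inequalities* (RIs)

$$x(U)\le \alpha(G[U])\qquad \forall U\subseteq V. \tag{1}$$

Their right-hand side is hard to compute. Coniglio and Gualandi [CG14] therefore study two substitutes. The first consists of the RIs with a small right-hand side. The second consists of the *Rounded Fractional Rank Inequalities* (RFRIs)

$$x(U)\le\big\lfloor \max\{x'(U):x'\in QSTAB(G)\}\big\rfloor\qquad\forall U\subseteq V. \tag{2}$$

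They observe that RFRIs are the rank-1 Chvátal-Gomory (CG) cuts with binary coefficients, and show that they include many classical inequalities.

Binary cuts are attractive because they have a combinatorial meaning and cause no numerical difficulties. Moreover, if the rounding in (2) is repeated on the strengthened relaxation, every RI is eventually obtained. Thus nothing is lost in the final bound on $\alpha(G)$. The question is whether something is lost in the number of cuts.

We show that the loss can be from one cut to $2^{n^{\delta}}$ cuts (Theorem 5.4). The lower bound applies to both families of [CG14] together, to any iteration of the rounding, and to branching on variables. It also allows coefficients of either sign up to $n^\delta$. Since it bounds the size of the best possible proof, it holds however the cuts are separated.

The argument is geometric. Given a short list of cuts, we look for the first dense cut that enters a certain Euclidean ball. Near the point where it enters, each earlier cut either has a large slack or differs from a multiple of that cut by a sparse vector. We then hide a parity obstruction at a random place, so that each of these sparse vectors sees only a small part of it.

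Section 2 reviews earlier work. Section 3 defines the model and proves the geometric lemma. Section 4 establishes a general lower bound, which we apply to stable sets in Section 5 and to Tseitin formulas in Section 6. Section 7 discusses the limits of the results.

## 2 Related work

Chvátal [Chv73] showed how to obtain RIs by repeated rounding. Chvátal, Cook, and Hartmann [CCH89] bounded the number of rounds needed for the stable set problem. Computational studies of binary cuts appear in [CG14, CG22], and general CG cuts for this problem are used in [LMRS16].

In proof complexity, sequences of CG cuts form the Cutting Planes (CP) system [CCT87]. Bonet, Pitassi, and Raz [BPR97] proved exponential lower bounds for CP with small coefficients, and Pudlák [Pud97] removed the restriction on the coefficients. These results concern formulas that are hard with or without large coefficients, so they do not compare the two cases.

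Galesi, Pudlák, and Thapen [GPT15] studied CP with coefficients bounded by a constant. The closest separation we know is that of de Rezende et al. [dRMN⁺20]. They separate unrestricted from polynomially bounded coefficients when length and memory are limited simultaneously. We are not aware of an earlier superpolynomial separation in length alone for formulas in conjunctive normal form (CNF), even from constant coefficients.

Dadush and Tiwari [DT20] found CP refutations of quasi-polynomial length for Tseitin formulas on graphs of bounded degree. Their construction, generalized in [FGI⁺21], produces large coefficients. Theorem 6.1 shows that coefficients of at least polynomial magnitude are unavoidable.

Our proof borrows two standard ideas. One is to make all lines of a short proof narrow by a random restriction, as in [BP96]. The other is to exhibit a family of fractional points that protect each other from rounding, as in [CCH89, BGH⁺06]. The additional work here lies in handling dense inequalities, which a random restriction does not eliminate.

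## 3 Preliminaries: on cuts with small coefficients

Let $P\subseteq\mathbb R^n$ and let $K$ be a positive integer. An inequality $cx\le\beta$ is a *$K$-cut* for $P$ if $c\in\mathbb Z^n$, $\|c\|_\infty\le K$, $\beta\in\mathbb Z$, and $cx<\beta+1$ for all $x\in P$.

In a *sequence of $K$-cuts* for $P$, the inequality $c_\ell x\le\beta_\ell$ is a $K$-cut for $P_{\ell-1}$, where $P_0=P$ and $P_\ell=\{x\in P_{\ell-1}:c_\ell x\le\beta_\ell\}$. The sequence *refutes* $P$ if its last set is empty. It then also refutes every subset of $P$.

The theta body $THETA(G)$ is the set of vectors $x$ for which some positive semidefinite matrix $Z$ satisfies $Z_{vv}=x_v-x_v^2$ for $v\in V$ and $Z_{vv'}=-x_vx_{v'}$ for $vv'\in E$. For an integer $q\ge1$, we start from the convex relaxation

$$R_q(G)=\{x\in THETA(G):\ x|_U\in STAB(G[U])\text{ whenever }\alpha(G[U])\le q\}. \tag{3}$$

It satisfies all RIs with right-hand side at most $q$, and so it is contained in $QSTAB(G)$. In particular, every RFRI is a 1-cut for $R_q(G)$.

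**Definition.** A *$(K,q)$-branch-and-cut proof* for $G$ is a binary tree with a set at each node. The root starts with

$$P(G)=\{x\in R_q(G):x(V)\ge\alpha(G)+1\}.$$

At each node, a sequence of $K$-cuts is applied to the current set. At a leaf, the result must be empty. At any other node, it is passed to the two children with the additional constraints $x_v=0$ and $x_v=1$, respectively, for some vertex $v$. The *size* of the proof is the number of nodes plus the number of cuts.

The following lemma is the geometric part of our argument.

**Lemma 3.1.** *Let $q,\Gamma$ be positive integers, $\Delta\ge1$, $0<\varepsilon\le1$, and $m\ge\varepsilon^{-1}(\Delta+64\Gamma^5q/\varepsilon)^2$. Let $\varphi_1,\dots,\varphi_L$, with $L\le2^q$, be affine functions on $\mathbb R^m$ whose linear parts $\gamma^\ell$ are integer vectors with $\|\gamma^\ell\|_\infty\le\Gamma$. Call a vector sparse if it has at most $\varepsilon m$ nonzero entries. Then there is $g\in\{0,1\}^m$ for which one of the following holds.*

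*(a) For every $\ell$, either $\varphi_\ell(g)\ge\Delta$ or $\gamma^\ell$ is sparse.*

*(b) There is $t$ with $\varphi_t(g)\le-\Delta$ such that, for every $\ell<t$, either $\varphi_\ell(g)\ge\Delta$ or $\gamma^\ell-\lambda\gamma^t$ is sparse for some $\lambda=a/b$ with integers $|a|\le\Gamma$ and $1\le b\le\Gamma$.*

*Proof.* Norms are Euclidean. Let $R=16\Gamma^4q/\varepsilon$ and $B=\Delta+4R\Gamma$. Call $\ell$ *dense* if $\|\gamma^\ell\|\ge B$. If $\ell$ is not dense, then $\gamma^\ell$ has fewer than $B^2\le\varepsilon m$ nonzero entries, and the requirement on $\ell$ holds with $\lambda=0$.

Let $o$ be the center of $[0,1]^m$. Let $t$ be the first dense index with $\varphi_t(o)<R\|\gamma^t\|$, and put

$$\bar g=o-(R+2q)\,\gamma^t/\|\gamma^t\|.$$

If there is no such index, put $\bar g=o$. Since $(R+2q)\Gamma/B\le1/2$, we have $\bar g\in[0,1]^m$.

Round the coordinates of $\bar g$ independently to obtain $g\in\{0,1\}^m$ with expectation $\bar g$. By Hoeffding's inequality, $|\varphi_\ell(g)-\varphi_\ell(\bar g)|>q\|\gamma^\ell\|$ has probability at most $2e^{-2q^2}<2^{-q}$. Fix an outcome in which this happens for no $\ell$.

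If $t$ does not exist, every dense $\ell$ has $\varphi_\ell(g)\ge(R-q)B\ge\Delta$, and (a) holds.

Otherwise $\varphi_t(g)\le-q\|\gamma^t\|\le-\Delta$. Let $\ell<t$ be dense and let $\theta$ be the angle between $\gamma^\ell$ and $\gamma^t$. By the choice of $t$,

$$\varphi_\ell(g)\ge\big(R-(R+2q)\cos\theta-q\big)\|\gamma^\ell\|.$$

This is at least $\Delta$ if $\cos\theta\le(R-2q)/(R+2q)$. In the remaining case, $\sin^2\theta\le8q/R$. Lagrange's identity gives

$$\sum_{j}\sum_i(\gamma^\ell_i\gamma^t_j-\gamma^\ell_j\gamma^t_i)^2=2\|\gamma^\ell\|^2\|\gamma^t\|^2\sin^2\theta .$$

At least $\|\gamma^t\|^2/\Gamma^2$ indices $j$ have $\gamma^t_j\ne0$. For one of them, the inner sum is at most $2\Gamma^2\|\gamma^\ell\|^2\sin^2\theta\le16\Gamma^4qm/R=\varepsilon m$. Its terms are squares of integers, so $\gamma^\ell-(\gamma^\ell_j/\gamma^t_j)\gamma^t$ is sparse. Thus (b) holds. $\square$

## 4 A general lower bound

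### 4.1 Cell systems

We consider problems made of an odd number of cells, in which two or four cells can always be handled together.

**Definition.** Let $K$ and $\Lambda\le W$ be positive integers. A *$(K,\Lambda,W)$-cell system* in $\mathbb Z^n$ consists of an odd number $M$ of *cells* and the following data:

- a vector $b_i\in\mathbb Z^n$ for each cell $i$, and a vector $f_{ij}=f_{ji}\in\mathbb Z^n$ for each pair of cells;
- a set $\mathrm{Sol}(I)\subseteq\mathbb Z^n$ for each quadruple $I$, that is, each set of four cells;
- for each quadruple $I$, a list of $W$ *switches* $d=d^+-d^-$ with $d^+,d^-\in \mathrm{Sol}(I)$, where repetitions are allowed.

The switches have $\ell_1$-norm at most $\Lambda$, and all the other vectors have $\ell_1$-norm at most $W$. For every quadruple $I=\{i,j,i',j'\}$, in any labelling, we require:

**(C1)** The vector $f_{ij}+f_{i'j'}-f_{ii'}-f_{jj'}$ is an integer combination of switches on $I$.

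**(C2)** If $w\in\mathbb Z^n$ has $\|w\|_\infty\le2\Lambda K^2$ and is orthogonal to all switches on $I$, then $w(f_{ij}+f_{ji'}+f_{ii'})$ is even.

A *$q$-point* is obtained as follows. Partition the cells into quadruples, pairs, and one set $Y$ of odd cardinality $|Y|\ge4q+1$. Then add up a vector of $\mathrm{Sol}(I)$ for each quadruple $I$, the vector $b_i+b_j+f_{ij}$ for each pair, and the vector

$$\sum_{i\in Y}b_i+\frac1{|Y|-1}\sum_{\{i,j\}\subseteq Y}f_{ij}.$$

Let $Q_q$ be the convex hull of the $q$-points.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, in a $(K,\Lambda,W)$-cell system with $M\ge(2qKW)^{C_0}$ cells, no set $P\supseteq Q_q$ is refuted by a sequence of at most $2^q$ $K$-cuts.*

The rest of this section proves the theorem. Fix a sequence of $K$-cuts $c_\ell x\le\beta_\ell$ for $P$, with $1\le\ell\le L\le2^q$. Define

$$\Gamma=\Lambda K,\qquad r=4q,\qquad h=6r+1,\qquad s=4KWh,\qquad \Delta=50KsW,$$

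$$\eta=\frac1{30\Gamma Wh^4},\qquad \varepsilon=\frac{\eta}{10s},\qquad m=\Big\lceil\frac2\varepsilon\Big(\Delta+\frac{128\Gamma^5q}{\varepsilon}\Big)^2\Big\rceil .$$

As $m$ is bounded by a polynomial in $qKW$, we can choose $C_0$ so that $M\ge16m^2$.

A *random switch* $d$ is obtained by drawing four cells independently and uniformly, and then a uniform entry of their list. If the cells are not distinct, we let $d=0$. For $w\in\mathbb R^n$, put

$$\nu(w)=\Pr[wd\ne0].$$

Note that $c_\ell d$ is always an integer of absolute value at most $\Gamma$.

### 4.2 A reference point

Draw independent random switches $d^1,\dots,d^m$. With probability more than $1/2$, their $4m$ cells are distinct.

There are at most $3\Gamma^24^q$ vectors $w=c_\ell-\lambda c_{\ell'}$ with $\lambda$ as in Lemma 3.1. Suppose that one of them has $\nu(w)>\varepsilon$. By the Chernoff bound, the probability that $wd^e\neq0$ for at most $\varepsilon m/2$ indices $e$ is at most $\exp(-\varepsilon m/8)$. Since $3\Gamma^24^q\exp(-\varepsilon m/8)<1/2$, we can fix switches on disjoint quadruples for which this happens to no such $w$.

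Split the other cells into pairs and one leftover cell. We call the $m$ quadruples and these pairs *groups*. For $g\in\mathbb R^m$, let

$$\hat x(g)=\sum_{e=1}^m\big((d^e)^-+g_ed^e\big)+\sum_{\text{pairs }\{i,j\}}(b_i+b_j+f_{ij}).$$

Apply Lemma 3.1, with $\varepsilon/2$ in place of $\varepsilon$, to the functions $\beta_\ell-c_\ell\hat x(g)$. Let $x^*=\hat x(g)$ for the resulting $g$. In case (a), put $t=L$ and $c=0$. In case (b), put $c=c_t$.

Call $\ell\le t$ *slack* if $c_\ell x^*\le\beta_\ell-\Delta$, and *narrow* otherwise. By the choice of the switches, every narrow $\ell$ has a rational $\lambda_\ell$ with

$$\nu(c_\ell-\lambda_\ell c)\le\varepsilon. \tag{4}$$

In case (b), the index $t$ is narrow, and we take $\lambda_t=1$.

It now suffices to find a point

$$x\in P_t\quad\text{with}\quad\|x-x^*\|_1<\Delta/K. \tag{5}$$

In case (b) such a point would violate cut $t$, which is absurd. So case (a) holds, and $P_L\ne\emptyset$.

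### 4.3 Hiding an odd set of cells

Call a nonzero integer $v$ *frequent* if $\Pr[cd=v]>\eta$ for a random switch $d$. We define a vector $u$, an index set $J$, and an integer $a_\ell$ for each narrow $\ell$. In both of the cases below, we write

$$w_\ell=c_\ell-a_\ell u .$$

*Case 1: no value is frequent.* Put $u=0$, $J=\emptyset$, and $a_\ell=0$. Since $\nu(c)\le2\Gamma\eta$, inequality (4) gives $\nu(w_\ell)\le3\Gamma\eta$.

*Case 2: some value $v_0$ is frequent.* Then $c=c_t$. Let $\mu$ be the least positive integer such that every $\mu\lambda_\ell$ is an integer. Put $u=c/\mu$, $J=\{1,\dots,s\}$, and $a_\ell=\mu\lambda_\ell$. By (4), $\nu(w_\ell)\le\varepsilon\le 3\Gamma\eta$.

In Case 2, let $v$ be frequent. Since $\varepsilon<\eta$, each narrow $\ell$ has a switch $d$ with $cd=v$ and $c_\ell d=\lambda_\ell v$. Thus $\lambda_\ell v$ is an integer of absolute value at most $\Gamma$. It follows that $\mu$ divides every frequent value and that $|a_\ell|\le\Gamma$. Moreover, some $a_\ell$ is odd. Otherwise $\mu=a_t$ would be even, and $\mu/2$ would contradict the choice of $\mu$.

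**Lemma 4.2.** *There are a set $X$ of $h$ cells and switches $d_e$, $e\in J$, on quadruples disjoint from each other and from $X$, with the following properties.*

*(i) $ud\in\mathbb Z$ for every switch $d$ within $X$, and $ud_e$ is the same nonzero integer for all $e\in J$.*

*(ii) For each narrow $\ell$ there are sets $T_\ell\subseteq X$ and $J_\ell\subseteq J$, each of size at most $r$, such that $w_\ell$ is orthogonal to all switches within $X\setminus T_\ell$ and to all $d_e$ with $e\notin J_\ell$.*

*Proof.* Make all of the following draws independently. Draw the $h$ cells of $X$ uniformly, and draw each $d_e$ as a random switch conditioned on $cd_e=v_0$. Each drawn cell takes any given value with probability at most $1/(\eta M)$. Hence two of the at most $5s$ cells coincide with probability at most $25s^2/(\eta M)\le1/10$.

The probability that some switch $d$ within $X$ has $cd$ nonzero and not frequent is at most $h^4W\cdot2\Gamma\eta\le1/10$. If there is no such switch, then (i) holds.

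Fix a narrow $\ell$. Call four of the $h$ draws *bad* if they form a quadruple carrying a switch that is not orthogonal to $w_\ell$. This has probability at most $W\nu(w_\ell)\le1/(10h^4)$. Therefore $q$ disjoint bad sets of draws exist with probability at most $10^{-q}$. If they do not exist, let $T_\ell$ consist of the cells in a maximal family of disjoint bad sets.

In Case 2, each $d_e$ has $w_\ell d_e\neq0$ with probability at most $\varepsilon/\eta=1/(10s)$. So this occurs for $q$ or more indices with probability at most $10^{-q}$. Let $J_\ell$ be the set of indices for which it occurs.

The total probability of failure is at most $2/10+2\cdot2^q10^{-q}<1$. $\square$

We now rebuild $x^*$ around these cells. Discard every group that meets $X$ or the quadruple of some $d_e$. An even number of cells then lie outside the surviving groups, the new quadruples, and $X$. Pair them arbitrarily. Let $x^0\in\mathbb Z^n$ be the sum of:

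- the contributions of the surviving groups to $x^*$;
- the vectors $b_i+b_j+f_{ij}$ of the new pairs;
- the vectors $d_e^-$ for $e\in J$, and the vectors $b_i$ for $i\in X$.

For a fractional perfect matching $z$ of the complete graph on $X$ and a vector $g\in[0,1]^J$, define

$$x(z,g)=x^0+\sum_{\{i,j\}\subseteq X}z_{ij}f_{ij}+\sum_{e\in J}g_ed_e .$$

At most $5s$ groups were discarded and at most $8s$ pairs were created. Each of these contributes a vector of norm at most $3W$. The new quadruples contribute norm at most $sW$, and $X$ contributes norm at most $2sW$. Hence

$$\|x(z,g)-x^*\|_1\le42sW<\Delta/K. \tag{6}$$

In particular, every point $x(z,g)$ satisfies all slack cuts.

### 4.4 On the integrality of narrow cuts

We say that $(z,g)$ *settles* a narrow $\ell$ if $z$ is integral on the edges meeting $T_\ell$ and $g$ is integral on $J_\ell$. These entries form its *trace*.

**Lemma 4.3.** *If $(z,g)$ settles $\ell$, then $w_\ell x(z,g)$ depends only on its trace.*

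*Proof.* For distinct $i,j,k\in X\setminus T_\ell$, put $\pi_i=\frac12w_\ell(f_{ij}+f_{ik}-f_{jk})$. By (C1) and Lemma 4.2(ii), this value is unchanged when $j$ or $k$ is replaced by another cell. So it depends only on $i$, and $w_\ell f_{ij}=\pi_i+\pi_j$ outside $T_\ell$.

The edges that avoid $T_\ell$ therefore contribute the sum of $\pi_i$ over the cells that are neither in $T_\ell$ nor matched to it. The entries $g_e$ with $e\notin J_\ell$ contribute nothing. $\square$

Call $(z,g)$ *basic* if $g$ is integral, $z$ equals $\frac12$ on the edges of one triangle, and $z$ is integral elsewhere. Fix a basic pair $(z^0,g^0)$ with $\sum_eg^0_e=|J|/2$.

**Lemma 4.4.** *There is a number $y$ with $|y-ux(z^0,g^0)|\le\frac12$, equal to $0$ in Case 1, such that*

$$\psi_\ell(z,g):=a_\ell y+w_\ell x(z,g)$$

*is an integer whenever $\ell$ is narrow and $(z,g)$ settles $\ell$.*

*Proof.* Every trace extends to a basic pair whose triangle avoids $T_\ell$. By Lemma 4.3, it suffices to consider such pairs.

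Condition (C2) has the following consequence:

$(*)$ Let $w\in\mathbb Z^n$, with $\|w\|_\infty\le2\Lambda K^2$, be orthogonal to all switches within a set $X'\subseteq X$ of at least four cells. Then $wx(z,g)\in\mathbb Z$ for every basic pair whose triangle lies in $X'$.

In Case 1, apply $(*)$ to $w=c_\ell$. For the rest of the proof we assume Case 2.

We first compare the values of $u$ on basic pairs. Any two perfect matchings of a complete graph are connected by exchanges along 4-cycles. By (C1) and Lemma 4.2(i), the values $ux(z,g)$ of basic pairs with the same triangle therefore differ by integers.

Now replace a triangle $\{i,j,k\}$ and a matching edge $i'j'$ by the triangle $\{i,j,i'\}$ and the edge $kj'$. This changes $x(z,g)$ by

$$\tfrac12(f_{ii'}+f_{kj'}-f_{ik}-f_{i'j'})+\tfrac12(f_{ji'}+f_{kj'}-f_{jk}-f_{i'j'}).$$

Hence the values $ux(z,g)$ of all basic pairs are congruent modulo $\frac12$.

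Let $y$ be $ux(z^0,g^0)$ or $ux(z^0,g^0)+\frac12$. For every basic pair,

$$\psi_\ell(z,g)=c_\ell x(z,g)+a_\ell\big(y-ux(z,g)\big)\in\tfrac12\mathbb Z ,$$

and the class of this number modulo 1 depends only on the triangle.

Consider two triangles that avoid $T_\ell$. Since $h\ge2r+6$, some matching covers $T_\ell$ and avoids both. Thus the two triangles occur in basic pairs with the same trace, and by Lemma 4.3 they give the same class. Denote this class by $\bar\psi_\ell\in\{0,\frac12\}$.

Choose a narrow $\ell'$ with $a_{\ell'}$ odd. One of the two choices of $y$ gives $\bar\psi_{\ell'}=0$, and we fix that choice. For any narrow $\ell$, let

$$w=a_{\ell'}c_\ell-a_\ell c_{\ell'}=a_{\ell'}w_\ell-a_\ell w_{\ell'}.$$

This vector is integral and has $\|w\|_\infty\le2\Gamma K=2\Lambda K^2$. It is orthogonal to all switches within $X\setminus(T_\ell\cup T_{\ell'})$. For a basic pair with its triangle in that set, $(*)$ gives

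$$a_{\ell'}\psi_\ell(z,g)-a_\ell\psi_{\ell'}(z,g)=wx(z,g)\in\mathbb Z.$$

So $a_{\ell'}\bar\psi_\ell$ is an integer. As $a_{\ell'}$ is odd, $\bar\psi_\ell=0$. $\square$

### 4.5 Points that survive the cuts

A *state* $\sigma$ consists of a matching in $X$ with at most $2r$ edges and a 0/1 assignment to at most $2r$ indices of $J$. It is *small* if both numbers are at most $r$.

Each state determines a point $x_\sigma=x(z,g)$. Let $Y$ be the set of unmatched cells, so that $|Y|\ge8q+1$. The vector $z$ equals 1 on the matching, $1/(|Y|-1)$ on the edges within $Y$, and 0 elsewhere. The vector $g$ agrees with the assignment. In Case 2, its other entries have the common value $\theta$ determined by

$$ux_\sigma=y. \tag{7}$$

In Case 1, equation (7) holds trivially.

We check that $\theta\in[0,1]$. For every fractional perfect matching $z$ we have $|u\sum z_{ij}f_{ij}|\le KWh/2$. Comparing (7) with $ux(z^0,g^0)$ and using Lemma 4.2(i), we get

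$$\Big|\sum_eg_e-\frac s2\Big|\le KWh+\frac12\le\frac s2-2r .$$

At most $2r$ entries are assigned, so $\theta\in[0,1]$. Consequently $x_\sigma\in Q_q\subseteq P$, and (6) applies to $x_\sigma$.

The points satisfy two averaging identities, whenever the extensions involved are states.

1. If $i\in Y$, then $x_\sigma$ is the average of the points obtained by matching $i$ to each $j\in Y\setminus\{i\}$. This is immediate for $z$, and $\theta$ is an affine function of $z$.
2. If $e$ is unassigned, then $x_\sigma$ is the combination, with weights $\theta$ and $1-\theta$, of the points obtained by assigning $g_e=1$ and $g_e=0$. Indeed, the new common value is an affine function of $g_e$ that equals $\theta$ at $g_e=\theta$.

*Proof of Theorem 4.1.* We show by induction on $\ell\le t$ that $x_\sigma\in P_\ell$ for every small state $\sigma$. This holds for $\ell=0$, and slack cuts are handled by (6). Let $\ell$ be narrow.

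Suppose first that $\sigma$ is small and settles $\ell$. By (7) and Lemma 4.4, the number $c_\ell x_\sigma=a_\ell y+w_\ell x_\sigma$ is an integer. By induction it is less than $\beta_\ell+1$, so it is at most $\beta_\ell$.

Next let $\sigma$ be any state that settles $\ell$ by matching all of $T_\ell$ and assigning all of $J_\ell$. Keep only its edges meeting $T_\ell$ and its values on $J_\ell$. This gives a small state with the same trace. By (7) and Lemma 4.3, the value of $c_\ell$ is unchanged, so $c_\ell x_\sigma\le\beta_\ell$.

Finally, the averaging identities express the point of any small state as a convex combination of the points of such states. It therefore satisfies cut $\ell$, which completes the induction.

The point of the empty state now satisfies (5). $\square$

## 5 One general cut against many small ones

### 5.1 The graphs

Given $K$, let $D$ be the least power of two with $D\ge2048K^4$. Let $\mathbb F$ be the vector space of cardinality $D$ over $\mathbb F_2$, with the standard inner product and a fixed linear order. For $\xi\in\mathbb F$, put $H_\xi=\{p\in\mathbb F:\langle\xi,p\rangle=1\}$. This set has even cardinality and does not contain $0$.

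A *pattern* is a set consisting of $0$ and the first $2j$ elements of some $H_\xi$, where $0\le2j\le|H_\xi|$. There are at most $D^2$ patterns. Every pattern has odd cardinality, and so does its complement. Any two elements of $\mathbb F$ lie in a common pattern.

Take an odd number $M\ge5$ of cells. Cell $i$ contains the $D$ *points* $(i,p)$, $p\in\mathbb F$. A pattern $A$ colors $(i,p)$ red if $p\in A$, and blue otherwise. Thus every point *admits* red, and the points with $p\ne0$ also admit blue.

The graph $G=G(D,M)$ has two kinds of vertices:

- a *pattern vertex* $(i,A)$ for each cell $i$ and pattern $A$;
- a *link* $(vv',\kappa)$ for each color $\kappa$ and each pair of points $v,v'$ that admit $\kappa$.

Two pattern vertices are adjacent if they belong to the same cell. Two links are adjacent if they share a point. A link $(vv',\kappa)$ is adjacent to a pattern vertex if the latter gives $v$ or $v'$ the color other than $\kappa$.

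A *solution* on a set of cells consists of one pattern vertex per cell and links of the corresponding colors that form a perfect matching of the points of these cells. A solution is a stable set. On an even number of cells, both color classes are even. Hence any choice of patterns, together with any disjoint links of the corresponding colors, extends to a solution.

### 5.2 A single cut

**Proposition 5.1.** *We have $\alpha(G)=M+MD/2-1$. There is a CG cut of $QSTAB(G)$, with coefficients in $\{0,\dots,D/2\}$, after whose addition the maximum of $x(V)$ is less than $\alpha(G)+1$.*

*Proof.* Let $C_i$ be the clique of pattern vertices of cell $i$, and let $S_v$ be the clique of links at a point $v$. On $QSTAB(G)$,

$$x(V)=\sum_ix(C_i)+\frac12\sum_vx(S_v)\le M+MD/2 .$$

For $v$ in cell $i$, let $N_v$ consist of the red links at $v$ and the vertices of $C_i$ that color $v$ blue. Both $N_v$ and $N'_v=(C_i\cup S_v)\setminus N_v$ are cliques. Add the inequalities of all cliques $N_v$ and $C_i$, divide by two, and round. Since $MD+M$ is odd, we obtain

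$$x(\text{red links})+\sum_{i,A}\frac{D-|A|+1}{2}\,x_{(i,A)}\le\frac{MD+M-1}{2}. \tag{8}$$

Suppose that $x\in QSTAB(G)$ has $x(V)=M+MD/2$. Then all cliques $C_i$ and $S_v$ are tight. Hence $x(N_v)+x(N'_v)=2$, so every $N_v$ is tight as well. The left-hand side of (8) then equals $(MD+M)/2$, and (8) is violated.

Thus $\alpha(G)\le M+MD/2-1$. Equality is attained by choosing any patterns and matching all points except one of each color. $\square$

### 5.3 The lower bound

We define a cell system in $\mathbb Z^V$, writing $[\,\cdot\,]$ for the unit vector of a vertex. Fix $p_0\in\mathbb F\setminus\{0\}$. Call $(i,0)$ the *red port* and $(i,p_0)$ the *blue port* of cell $i$.

Let $b_i$ be the incidence vector of the pattern vertex $(i,\{0\})$ together with a fixed blue perfect matching of the $D-2$ points of cell $i$ that are not ports. Let $f_{ij}$ be the sum of the unit vectors of two links: the red link between the red ports of $i$ and $j$, and the blue link between their blue ports.

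Let $\mathrm{Sol}(I)$ consist of the incidence vectors of the solutions on $I$. The switches on $I$ are of two kinds. The first is

$$[vv',\kappa]+[\bar v\bar v',\kappa]-[v\bar v,\kappa]-[v'\bar v',\kappa], \tag{9}$$

where $v,v',\bar v,\bar v'$ are distinct points of these cells that admit $\kappa$, no three of them in one cell. The second is

$$[i,A\cup\{p,p'\}]+[vv',\text{red}]-[i,A]-[vv',\text{blue}], \tag{10}$$

where $i\in I$, $v=(i,p)$, $v'=(i,p')$, the elements $p,p'\notin A$ are distinct, and both $A$ and $A\cup\{p,p'\}$ are patterns.

By the extension property of Section 5.1, each of these vectors is a difference of two solutions on $I$. There are at most $W=516D^4$ of them, and we repeat entries to fill the list.

**Lemma 5.2.** *These data form a $(K,4,W)$-cell system.*

*Proof.* The norm bounds are clear. The vector in (C1) is the sum of a red and a blue switch of the form (9).

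For (C2), let $w$ be an integer vector with $\|w\|_\infty\le8K^2$ that is orthogonal to all switches on $I$. Suppose that $w(f_{ij}+f_{jk}+f_{ik})$ is odd for distinct $i,j,k\in I$.

For a color $\kappa$, let $\bar v,\bar v'$ be the ports of that color in cells $j$ and $k$. For each point $v$ of cell $i$ that admits $\kappa$, put

$$\pi^\kappa_v=\tfrac12\big(w_{(v\bar v,\kappa)}+w_{(v\bar v',\kappa)}-w_{(\bar v\bar v',\kappa)}\big)\in\tfrac12\mathbb Z .$$

For two such points $v,v'$, two switches of the form (9) give $w_{(vv',\kappa)}=\pi^\kappa_v+\pi^\kappa_{v'}$. Hence all the numbers $\pi_v^\kappa$ of one color are congruent modulo 1.

When $v$ is the port of color $\kappa$, the integer $2\pi_v^\kappa$ has the same parity as the weight of the triangle of that color on the three ports. By assumption, the red and blue triangles have different parities. Therefore

$$\omega_p:=\pi^{\rm blue}_{(i,p)}-\pi^{\rm red}_{(i,p)}\in\mathbb Z+\tfrac12\qquad\text{for all }p\neq0 .$$

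The switches (10) give $w_{(i,A\cup\{p,p'\})}-w_{(i,A)}=\omega_p+\omega_{p'}$. Summing along the initial segments of $H_\xi$, we obtain

$$w_{(i,\{0\}\cup H_\xi)}=w_{(i,\{0\})}+\sum_{p\in H_\xi}\omega_p .$$

Choose $\xi$ uniformly at random. The events $p\in H_\xi$, for $p\ne0$, are pairwise independent and have probability $\frac12$. So the right-hand side has variance $\frac14\sum_p\omega_p^2\ge(D-1)/16$. The left-hand side has variance at most $(8K^2)^2$. Thus $D-1\le1024K^4$, a contradiction. $\square$

**Lemma 5.3.** *For this cell system, $Q_q\subseteq P(G)$.*

*Proof.* The relaxation (3) has a product property. Suppose that $x$ is supported on disjoint vertex sets with no edges between them, and that each restriction of $x$ lies in the relaxation $R_q$ of the corresponding induced subgraph. Then $x\in R_q(G)$. For the theta body, use a block diagonal matrix. For the other condition, note that the stable set polytope of a disjoint union is a product.

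A $q$-point $x$ has $x(V)=M+MD/2$. Its support splits, with no edges in between, into a stable set with value 1 and two copies of the line graph of $K_N$ with value $1/(N-1)$. Here $N=|Y|\ge4q+1$. It remains to show that this uniform vector lies in the relaxation $R_q$ of the line graph.

Let $B$ be the adjacency matrix of the Kneser graph, in which two edges of $K_N$ are adjacent if they are disjoint. Its eigenvalue on the all-ones vector $\mathbf 1$ is $\binom{N-2}2$, and its other eigenvalues are $1$ and $-(N-3)$. Hence

$$Z=\frac1{N-1}\Big(\mathrm{Id}+\frac{B}{N-3}\Big)-\frac{\mathbf 1\mathbf 1^T}{(N-1)^2}$$

is positive semidefinite. It has the entries required for the theta body.

Now let $U$ be a set of edges of $K_N$ with matching number at most $q$. By Edmonds' theorem [Edm65], a nonnegative vector lies in the matching polytope if each degree is at most 1 and each odd set $O$ spans weight at most $(|O|-1)/2$. The uniform vector restricted to $U$ satisfies the degree constraints. If $|O|<N$, then $O$ spans weight at most $\binom{|O|}2/(N-1)\le(|O|-1)/2$. Finally, $U$ has a vertex cover of size at most $2q$, so its total weight is at most $2q\le(N-1)/2$. $\square$

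**Theorem 5.4.** *There is an absolute constant $C$ such that, for all integers $q\ge2$ and $1\le K\le q$, one can construct in time polynomial in $q$ a graph $G$ with $n\le q^C$ vertices and the following properties.*

*(i) One CG cut of $QSTAB(G)$, with nonnegative coefficients less than $2048K^4$, reduces the bound on $x(V)$ below $\alpha(G)+1$.*

*(ii) Every $(K,q)$-branch-and-cut proof for $G$ has size greater than $2^q$.*

*Proof.* Let $M$ be the least odd integer with $M\ge(2qKW)^{C_0}+2q$, and take $G=G(D,M)$. Its size is polynomial in $q$, and (i) is Proposition 5.1.

For (ii), we first note a property of the vertices. A vertex involves one or two cells. On any two cells that include these, there is a solution that contains the vertex and a solution that avoids it. The first exists by the extension property. For the second, a pattern vertex is avoided by choosing another pattern. A link is avoided by choosing patterns of size three, so that both color classes have at least four points.

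Suppose that a proof of size at most $2^q$ exists. We walk from the root to a leaf, maintaining a solution $F$ on an even set $I$ of cells, initially empty. Consider a node that branches on a vertex.

- If the vertex involves a cell of $I$, follow the branch that agrees with the incidence vector $\chi^F$.
- Otherwise, go to the child whose subtree has fewer nodes. Extend $F$ by a solution on two new cells that include those of the vertex and give it the required value.

A step of the second kind at least halves the number of nodes, so there are at most $q$ such steps.

At the leaf, the cells outside $I$ define an induced subgraph $G'=G(D,M')$, where $M'$ is odd and $M'\ge(2qKW)^{C_0}$. There are no edges between $F$ and $G'$. By the product property, $\chi^F+P(G')$ is contained in $P(G)$. It also satisfies every branching constraint on the path.

After substituting the fixed coordinates, the cuts along the path form a sequence of at most $2^q$ $K$-cuts that refutes $P(G')$. By Lemmas 5.2 and 5.3, this contradicts Theorem 4.1. $\square$

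The choice $K=1$ covers RFRIs, their analogues obtained by rounding over the theta body, and all their iterates. In this case the cut in (i) has coefficients bounded by an absolute constant. The choice $K=q$ gives the statement in the abstract, with $\delta=1/C$.

### 5.4 Consequences for rounds and for refutations

A *round* of $K$-cuts adds all $K$-cuts of the current set at once.

**Corollary 5.5.** *In the graph of Theorem 5.4, the rank inequality $x(V)\le\alpha(G)$ follows from $QSTAB(G)$ by two rounds of CG cuts. Starting from $R_q(G)$, it needs more than $q/\log_2(n+1)-1$ rounds of $K$-cuts.*

*Proof.* The first claim follows from (i) by rounding $x(V)$.

Suppose that $\rho$ rounds of $K$-cuts suffice. By Helly's theorem, at most $n+1$ of these cuts refute $P(G)$. For the same reason, each cut is justified by $R_q(G)$ and at most $n+1$ cuts from earlier rounds. This gives a proof of size at most $(n+1)^{\rho+1}$, which must exceed $2^q$. $\square$

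A CP refutation of a CNF formula starts from its clause inequalities and the bounds $0\le x\le1$. It derives a contradiction by nonnegative integer combinations and by division with rounding. The results of the divisions form a sequence of CG cuts that refutes the initial polytope. Let $\mathrm{CP}_K$ denote CP with the coefficients of the variables bounded by $K$ in absolute value. Constant terms are unrestricted.

**Corollary 5.6.** *For all integers $q\ge2$ and $1\le K\le q$, there is a CNF formula of size polynomial in $q$ that has a $\mathrm{CP}_{4096K^4}$ refutation of length polynomial in $q$, but no $\mathrm{CP}_K$ refutation of length at most $2^q$.*

*Proof.* Take a clause $\neg x_v\vee\neg x_{v'}$ for each edge of $G$, and a positive clause for each of the cliques $C_i$ and $S_v$. The resulting polytope contains $P(G)$, so the lower bound follows from Theorem 5.4(ii).

For the upper bound, recall that clique inequalities have short derivations. Order the clique and proceed by induction on the length of an interval. Adding the inequalities of its two maximal proper subintervals and the edge between its ends gives twice its sum on the left and 3 on the right. Division by two gives the inequality of the interval.

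In this way we derive the inequalities of all cliques $C_i$, $N_v$, and $N'_v$, and then (8). The positive clauses and $x(N'_v)\le1$ give $x(N_v)\ge1$. Adding these inequalities and all $x(C_i)\ge1$ contradicts twice (8). All coefficients of variables have absolute value at most $D<4096K^4$. $\square$

## 6 An application to Tseitin formulas

Let $H$ be a graph in which an odd number of nodes are marked. Its Tseitin formula has one variable per edge. It states, in CNF, that exactly the marked nodes meet an odd number of chosen edges. The formula is unsatisfiable. When $H$ has $n$ edges and bounded degree, it has a CP refutation of length $n^{O(\log n)}$ [DT20].

**Theorem 6.1.** *There are $\delta>0$ and arbitrarily large graphs of maximum degree three, with $n$ edges, whose Tseitin formulas have no CP refutation of length at most $2^{n^\delta}$ in which the coefficients of the variables have absolute value at most $n^\delta$.*

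*Proof.* Let $M$ be odd. For each cell $i$, take a rooted binary tree of depth at most $\lceil\log_2M\rceil$ in which every internal node has two children and the leaves are indexed by the other cells. Join leaf $j$ of tree $i$ to leaf $i$ of tree $j$, and mark the roots. The graph has maximum degree three and $n=\Theta(M^2)$ edges.

Let $b_i=0$. Let $f_{ij}$ be the incidence vector of the path between roots $i$ and $j$ through their two trees. For a quadruple $I$, consider the eight subgraphs of the complete graph on $I$ in which all degrees are odd. Let $\mathrm{Sol}(I)$ consist of the corresponding sums of vectors $f_{ij}$, reduced modulo 2. Take all differences of two solutions as switches. The norm bounds hold with $\Lambda=6(2\lceil\log_2M\rceil+1)$ and $W=\max\{64,\Lambda\}$.

Condition (C1) holds because the two paths of a perfect matching of $I$ are disjoint. For (C2), let $I=\{i,j,k,k'\}$. The star $\{ij,ik,ik'\}$ and the matching $\{ik',jk\}$ give a switch that is congruent to $f_{ij}+f_{jk}+f_{ik}$ modulo 2. An integer vector orthogonal to this switch therefore has even weight on the triangle.

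Every $q$-point satisfies the clause inequalities. At the nodes of a tree $i\notin Y$, it is integral and has the correct parities. On the edges that meet a tree $i\in Y$, it is the average of the vectors $f_{ij}$ with $j\in Y\setminus\{i\}$. Each of these has the correct parities in tree $i$.

Take $K=q=\lfloor M^{1/(3C_0)}\rfloor$. Since $W=O(\log M)$, Theorem 4.1 applies for all large $M$. Any $\delta<1/(6C_0)$ proves the claim. $\square$

## 7 Concluding remarks

Restricting CG cuts to binary coefficients preserves the final bound on the stability number, but it can raise the size of an optimality proof from a single cut to $2^{n^\delta}$. The theta body, RIs with right-hand side up to $n^\delta$, and branching on variables do not prevent this.

The results have three limits. First, the exponent $\delta$ is very small, and we have not tried to improve it. The bounds are asymptotic and say nothing about graphs of the size tested in [CG14]. Second, the restriction to branching on variables is essential. For fixed $K$, our graphs are solved in polynomial size by branching on the number of cells with each pattern size, which forces a fractional number of red links. Third, the method does not reach coefficients bounded by an arbitrary polynomial in $n$. We leave open whether Tseitin formulas have refutations of quasi-polynomial length with such coefficients.
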